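# Vertices and Irreducible Points of Random Corner Polyhedra on Cyclic Groups

Claude

*Autonomous unpublished manuscript*

Every vertex $t$ of a corner polyhedron $P(G,H,g_0)$, $g_0\ne0$, on a group of order $D$ satisfies Gomory's inequality $\prod(1+t(g))\le D$. We show that, for cyclic $G$ and almost all sets $H$ of size $m=D^{o(1)}$, all vertices for all nonzero right-hand sides satisfy the stronger inequality $\prod (1+t(g))^{1+t(g)}/t(g)^{t(g)}\le D^{1+o(1)}$. It halves the bound on the support of a vertex. If also $m/\log_2 D\to\infty$, the new inequality is asymptotically exact. For a given $g_0$, the polyhedron then has $(m/\log_2D)^{(1+o(1))\log_4D}$ vertices and $(m/\log_2D)^{(1+o(1))\log_3D}$ irreducible points with probability tending to one. These results follow from a theorem on cyclic master corner polyhedra: among the points of a multiplicity type for which the second product exceeds $D^{1+\varepsilon}$, all but a fraction $D^{-\delta\log_2D}$ are means of a bounded number of solutions that are not all equal. Here $\delta>0$ and the bound depend only on $\varepsilon$.

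## 1 Introduction

Gomory [7] relaxed an integer linear program to an equation over a finite Abelian group,
$$\sum_{g\in H}t(g)g=g_0. \tag{1}$$
The corner polyhedron $P(G,H,g_0)$ is the convex hull of its non-negative integer solutions. For $H=G^+=G\setminus\{0\}$ it is the master corner polyhedron. Throughout, $G=\mathbb Z/D\mathbb Z$, $g_0\neq0$, logarithms are binary, and $n=\log D$.

Shlyk [12] asked how many vertices master corner polyhedra have, which multiplicity types their support vertices have, and how vertices can be characterized. The classical necessary condition is irreducibility. A solution $t$ is irreducible if the sums $\sum u(g)g$ with integer $0\le u\le t$ are pairwise distinct. Equivalently, $t$ is not the midpoint of two other solutions [7, 12]. So every vertex is irreducible, and every irreducible point satisfies
$$\prod_{g\in H}(1+t(g))\le D. \tag{2}$$
In particular, its support has at most $n$ elements.

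The pigeonhole argument behind (2) has been carried over to general integer hulls, see [1], [2], [4]. It also gives the recent bound $\exp(O(\ln^2N))$ on the number of vertices of the polytope of partitions of $N$ [14]. Such arguments do not distinguish vertices from irreducible points. In the computed partition polytopes the two classes indeed differ by only a few percent [13]. Average-case results are known for a fixed dimension [16] and for a fixed matrix with a typical right-hand side [11]. We let the dimension grow, take a typical $H$, and treat all right-hand sides and all objective functions at once.

For a positive integer $\tau$, put
$$\gamma(\tau)=(\tau+1)\log(\tau+1)-\tau\log\tau .$$
We prove that for every $\varepsilon>0$ there is $\alpha>0$ such that, for almost all $H$ of any given size $m\le D^\alpha$, every vertex satisfies
$$\sum_{t(g)>0}\gamma(t(g))\le(1+\varepsilon)n, \tag{3}$$
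and every irreducible point satisfies
$$\sum_{t(g)>0}\log(2t(g)+1)\le(1+\varepsilon)n. \tag{4}$$
These inequalities bound the supports by $(1+\varepsilon)\log_4D$ and $(1+\varepsilon)\log_3D$. For $n\ll m=D^{o(1)}$ they are asymptotically exact and determine the logarithms of the numbers of vertices and irreducible points. In this range almost no irreducible point is a vertex.

For one random support, (3) and (4) are the thresholds predicted by a first moment count. Thresholds of this kind are familiar from random subset sums and random Cayley graphs [6], [8], [9]. The second moment method, however, leaves an error probability that is a power of $D$, while the number of possible supports exceeds every power of $D$. Our main result is an error probability $2^{-\delta n^2}$, in which the order $n^2$ is best possible. Superexponential estimates of a related kind were obtained by Tikhomirov [15], who bounds the concentration of random sums from above. Here we must show that a prescribed sum is attained. We do not determine the exponent of the total number of vertices of the master polyhedron.

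Section 2 treats the multiplicity types below the thresholds. In Section 3, we construct the random walks that generate convex representations. The main theorem is proved in Section 4. In Section 5, we apply it to random corner and knapsack polyhedra. Section 6 contains open questions.

We write $V(G,H,g_0)$ and $Irr(G,H,g_0)$ for the sets of vertices and irreducible points, $\mathrm{Ent}$ for Shannon entropy, and $e(x)=\exp(2\pi ix/D)$. The symbol $\mathbb E_x$ denotes the average over a uniformly distributed $x$. We will twice use the following consequence of the Smith normal form: a square integer system with determinant $\Delta\ne0$ has at most $|\Delta|$ solutions modulo $D$.

## 2 Multiplicity types

In this section, we fix the multiplicities of a point and vary its support.

A *type* is a tuple $\tau=(\tau_1,\dots,\tau_k)$ of positive integers. Given $a\in G^k$, a *solution* is a vector $x\in\mathbb Z_+^k$ with $x\cdot a=\tau\cdot a$. We call $(\tau,a)$ a vertex if $\tau$ is a vertex of the convex hull of the solutions. If the $a_i$ are distinct elements of $H$, this means that the point with $t(a_i)=\tau_i$ and all other components zero is a vertex of $P(G,H,\tau\cdot a)$.

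**Definition 1.** Let $p\ge2$. A solution is *$p$-reducible* if it is the arithmetic mean of $p$ solutions that are not all equal.

Thus 2-reducible means reducible. A reducible point is $p$-reducible for every $p$, and a $p$-reducible point is not a vertex. If $t'\le t$ and $t'$ is $p$-reducible for its own right-hand side, then so is $t$.

Call a type *admissible* if $\prod(\tau_i+1)\le D$. An admissible type has $k\le n$, and the number of admissible types is at most
$$D^2\sum_{k\ge1}\Big(\sum_{j\ge2}j^{-2}\Big)^k\le 2D^2. \tag{5}$$

**Example 1.** Every admissible type occurs at a vertex. Take $a_1=1$ and $a_{i+1}=(\tau_i+1)a_i$. The integer $\tau\cdot a=\prod(\tau_i+1)-1$ is less than $D$. So $\tau$ is the unique solution obtained by minimizing the integer $x\cdot a$ and then maximizing $x_k,x_{k-1},\dots$ in turn. Hence (2) cannot be improved for all $H$.

**Theorem 1.** *Let $a$ be uniform in $G^k$, and let $\sigma_0(D)=D^{o(1)}$ be the number of divisors of $D$. Then*

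(i) *$(\tau,a)$ fails to be a vertex with probability at most $\sigma_0(D)D^{-1}2^{\sum\gamma(\tau_i)}$;*

(ii) *$(\tau,a)$ is reducible with probability at most $\sigma_0(D)D^{-1}\prod(2\tau_i+1)$.*

**Proof.** Let $C\ni0$ be a bounded convex set. Its nonzero integer points split into sequences $z,2z,\dots,Lz$ with $z$ primitive. Since $z\cdot a$ is uniform, $jz\cdot a=0$ has probability $\gcd(j,D)/D$. Also $\sum_{j\le L}\gcd(j,D)\le\sigma_0(D)L$. So $C$ contains a nonzero integer $z$ with $z\cdot a=0$ with probability at most $\sigma_0(D)|C\cap\mathbb Z^k|/D$.

For (ii), take the box $|z_i|\le\tau_i$. For (i), put $c_i=\log(1+1/\tau_i)$ and $C=\{z\ge-\tau: c\cdot z\le0\}$. Then
$$|C\cap\mathbb Z^k|\le\sum_{z\ge-\tau}2^{-c\cdot z}=\prod_i(1+1/\tau_i)^{\tau_i}(\tau_i+1)=2^{\sum\gamma(\tau_i)}.$$
If $C$ contains no such $z$, then $\tau$ is the only solution minimizing $c\cdot x$. $\square$

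From now on $d=p-1$. For $y\in\mathbb Z^d$ set $y^0=y^p=0$. For a positive integer $\tau$, define
$$\Omega_\tau=\{y\in\mathbb Z^d: y^j-y^{j-1}\ge-\tau,\ j=1,\dots,p\}.$$
Passing to the increments $z^j=y^j-y^{j-1}$ identifies $\Omega_\tau$ with the set of $z\in\mathbb Z^p$ such that $\sum z^j=0$ and all $z^j\ge-\tau$. Hence a pair $(\tau,a)$ is $p$-reducible if and only if
$$\sum_{i=1}^k a_iy_i=0\ \text{ in }G^d\quad\text{for some } y_i\in\Omega_{\tau_i},\text{ not all zero}. \tag{6}$$
Indeed, the $j$-th solution has the components $\tau_i+y_i^j-y_i^{j-1}$. Put
$$h_p(\tau)=\frac1d\log|\Omega_\tau|=\frac1d\log\binom{p\tau+d}{d}.$$
This function increases with $\tau$ and is at least 1, and $h_2(\tau)=\log(2\tau+1)$.

**Lemma 1.** *For all $p\ge2$ and $\tau\ge1$,*
$$\gamma(\tau)-\frac{\log 8p}{2d}\le h_p(\tau)\le\log(\lfloor\tau/2\rfloor+1)+4 .$$

**Proof.** The entropy estimate for binomial coefficients gives $(\tau+1)|\Omega_\tau|=\binom{p(\tau+1)}{p}\ge2^{p\gamma(\tau)}/\sqrt{8p}$. Together with $\gamma(\tau)\ge\log(\tau+1)$, this proves the left inequality. The right one follows from $|\Omega_\tau|^{1/d}\le \mathrm e(2\tau+1)\le4\mathrm e(\lfloor\tau/2\rfloor+1)$. $\square$

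## 3 Difference walks

A pigeonhole argument produces differences of two equally distributed vectors. The uniform distribution on $\Omega_\tau$ is not of this form. We show that it can be approached by a bounded number of such differences, and that a weak pigeonhole principle survives.

**Definition 2.** A *difference walk* in an Abelian group is a finitely valued random sequence $X_0=0$, $X_{r+1}=X_r+U_r-V_r$, in which $U_r$ and $V_r$ are independent and equally distributed given the history up to time $r$. The history may include random choices made before the start.

Homomorphic images of difference walks and sums of independent difference walks are again difference walks.

**Lemma 2.** *Let $B$ be a subset of density $b$ in a finite Abelian group, and let $(X_r)$ be a difference walk in this group. If $x$ is uniform and independent of the walk, then*
$$\Pr(x\in B,\ x+X_T\in B)\ge b^{2^T}.$$

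**Proof.** Let $P_r$ be the probability that all of $x+X_0,\dots,x+X_r$ lie in $B$. Then $P_0=b$, and it suffices to show that $P_{r+1}\ge P_r^2$. Fix the history up to time $r$ and put $f(v)=\prod_{j\le r}1_B(v-X_r+X_j)$. The conditional value of $P_r$ is $\mathbb E_vf(v)$. Since $f\le1_B$, the conditional value of $P_{r+1}$ is at least
$$\mathbb E_v\mathbb E\, f(v)f(v+U_r-V_r)=\mathbb E_v\big(\mathbb E f(v-V_r)\big)^2\ge\big(\mathbb E_vf(v)\big)^2 .$$
Averaging over the history and using convexity once more completes the proof. $\square$

The first half of the next proof uses the closure of critical subspaces under sums, as in the theory of Brascamp–Lieb inequalities [3]. The second half is a discrete Skorokhod embedding built from the classical unit transfers of majorization theory.

**Lemma 3.** *For all $p$, $\tau$ and $\eta>0$, there is a difference walk in $\mathbb Z^d$ with finitely many steps whose end point $y$ lies in $\Omega_\tau$ and satisfies*
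$$\mathrm{Ent}(y\bmod\Lambda)\ge(d-\dim\Lambda)(h_p(\tau)-\eta) \tag{7}$$
*for every subspace $\Lambda\subseteq\mathbb Q^d$.*

**Proof.** First let $y$ be uniform on $\Omega_\tau$. For a space $E$ of linear forms on $\mathbb Q^d$, let $f(E)$ be the joint entropy of their values at $y$. Then $f(E+E')+f(E\cap E')\le f(E)+f(E')$. Let $\mu$ be the minimum of $f(E)/\dim E$ over $E\neq0$. The function $f-\mu\dim$ is non-negative and submodular, so the spaces on which it vanishes are closed under sums. The largest of them is nonzero and invariant under permutations of the $p$ increments. The symmetric group acts irreducibly on the hyperplane $\sum z^j=0$, so this largest space consists of all forms. Hence $\mu=h_p(\tau)$, and (7) holds with $\eta=0$.

The set $\Omega_\tau$ has finitely many partitions and entropy is continuous. So it remains to approximate the uniform distribution by end points of difference walks that stay in $\Omega_\tau$. We work with the increments. Choose $z_*$ uniformly, and let $\Pi$ be the convex hull of its permutations, that is, the set of vectors majorized by $z_*$. It contains $0$, and all its points have components at least $-\tau$.

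Let $z\in\Pi$ be an integer point that is not a permutation of $z_*$. We claim that $z\pm(\mathbf e_j-\mathbf e_l)\in\Pi$ for some $j\ne l$. Arrange $z$ and $z_*$ in non-increasing order. Let $j$ be the first index at which their partial sums differ, and let $l>j$ be the first later index at which they agree. The vector $z+\mathbf e_j-\mathbf e_l$ is still non-increasing and majorized by $z_*$. As $z^j\ge z^l$, the vector $z-\mathbf e_j+\mathbf e_l$ lies on the segment between it and its image under the transposition of $j$ and $l$. This proves the claim.

Start at $0$. At such a point $z$, make the step $(u-v)(\mathbf e_j-\mathbf e_l)$ with independent fair bits $u,v$. At a permutation of $z_*$, stay put. Each step of the first kind raises the expected squared norm by 1, and $\Pi$ is bounded. So the walk reaches a permutation of $z_*$ with probability tending to one. Finally, apply to the whole walk a uniform random permutation chosen before the start. The end point then converges in distribution to a uniform element of $\Omega_\tau$. $\square$

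## 4 Reducibility above the threshold

The main result of the paper is the following.

**Theorem 2.** *For every $p\ge2$ and $\varepsilon>0$ there are $\delta>0$ and $D_0$ with the following property. If $G$ is cyclic of order $D\ge D_0$ and a type $\tau$ satisfies*
$$\sum_{i=1}^kh_p(\tau_i)\ge(1+\varepsilon)n,$$
*then $(\tau,a)$ is $p$-reducible for all but at most $2^{-\delta n^2}D^k$ tuples $a\in G^k$.*

One cannot prove this by showing that the sums in (6) are equidistributed. For instance, all $a_i$ fall into an interval of length $D/n^2$ with probability $2^{-O(n\log n)}$, and such tuples must be covered too. We show instead that the distribution of the sum over most indices is close to a trigonometric polynomial with few terms. If (6) has no solution, this polynomial is small at most signed sums of the remaining $a_i$. It is then small on the differences of a dense set, which Lemma 2 forbids.

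### 4.1 Random subset sums

For $\beta\in G^\ell$, let $\pi_\beta$ be the distribution of $u\cdot\beta$ with $u$ uniform in $\{0,1\}^\ell$. Its support may be very sparse. The first lemma shows that, after a signed reweighting, it imitates a bounded non-negative function on a prescribed set of characters. The proof uses Riesz products over dissociated sets, as in the study of large spectra [5].

**Lemma 4.** *Let $S=-S\subseteq G$ be nonempty, and let $s\ge1$ satisfy $3^s|S|\le2^{\ell/4}$. For all but a fraction $2^{-s\ell/4}$ of $\beta\in G^\ell$, there is a real function $\varphi$ on $G$ such that $\mathbb E_x\varphi(x)=1$, $|\varphi|\le3^s$, and*
$$\big|\mathbb E_{v\sim\pi_\beta}\varphi(v)e(\sigma v)-\mathbb E_x\varphi(x)^2e(\sigma x)\big|\le3^s2^{-\ell/4}\quad\text{for all }\sigma\in S. \tag{8}$$

**Proof.** Write $\hat\pi(\xi)=\mathbb E_{v\sim\pi_\beta}e(-\xi v)$ and set $R_0=\{0\}$. As long as some $\eta_{j+1}\in(S+R_j)\setminus R_j$ satisfies $|\hat\pi(\eta_{j+1})|>2^{-\ell/4}$, choose one and put $R_{j+1}=R_j+\{0,\pm\eta_{j+1}\}$.

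At most $(3^s|S|)^s$ sequences $\eta_1,\dots,\eta_s$ can arise, over all $\beta$. None of them has a nontrivial relation with coefficients $0,\pm1$. Therefore, for each of them,
$$\mathbb E_\beta\prod_{j=1}^s|\hat\pi(\eta_j)|^2=\Big(\mathbb E_x\prod_{j=1}^s\frac{2+e(\eta_jx)+e(-\eta_jx)}4\Big)^{\ell}=2^{-s\ell}.$$
By Markov's inequality, the process makes $s$ steps with probability at most $(3^s|S|2^{-\ell/2})^s\le2^{-s\ell/4}$.

Suppose it stops earlier, with a set $R$. Then $R=-R$ and $|R|\le3^s$. Put $\varphi(x)=\sum_{\xi\in R}\hat\pi(\xi)e(\xi x)$. This function is real, has mean 1, and is bounded by $3^s$. The first expectation in (8) equals $\sum_{\xi\in R}\hat\pi(\xi)\hat\pi(-\xi-\sigma)$. The second is the same sum restricted to $-\xi-\sigma\in R$. By the stopping rule, each omitted term has modulus at most $2^{-\ell/4}$. $\square$

Now take $d$ tuples $\beta^1,\dots,\beta^d\in G^\ell$. Let $w^j=u^j-\tilde u^j$, where all $u^j,\tilde u^j$ are independent and uniform in $\{0,1\}^\ell$, and put
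$$x(w)=(w^1\cdot\beta^1,\dots,w^d\cdot\beta^d)\in G^d .$$

**Lemma 5.** *Let $\ell$ be sufficiently large in terms of $d$, and let $Z\subseteq G^d$ have density at most $2^{-\ell}$. Then $\Pr_w(x(w)\in Z)\le2^{-\ell/4}$ for all but a fraction $2^{-\ell^2/5}$ of $(\beta^1,\dots,\beta^d)$.*

**Proof.** Draw $r=\lfloor\ell/2\rfloor$ independent copies $w_1,\dots,w_r$ of $w$. Call the sample successful if all $x(w_i)$ lie in $Z$ and, for each $j$, the vectors $w_1^j,\dots,w_r^j$ are linearly independent over $\mathbb Q$.

In a subspace of dimension at most $r$, some $r$ coordinates determine the others. So the subspace contains $w^j$ with probability at most $2^{r-\ell}$, an observation due to Odlyzko [10]. If $\beta^1,\dots,\beta^d$ violate the assertion, the sample is therefore successful with probability at least $(2^{-\ell/4}-d2^{-\ell/2})^r\ge(2^{-\ell/4-1})^r$.

On the other hand, fix a linearly independent sample and let the $\beta^j$ be uniform. For each $j$, the matrix with rows $w_i^j$ has a nonzero $r\times r$ minor, of modulus at most $r^{r/2}$. So $(x(w_1),\dots,x(w_r))$ takes each value with probability at most $(r^{r/2}D^{-r})^d$. The sample is then successful with probability at most $(r^{d/2}2^{-\ell})^r$.

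Comparing the two bounds shows that the violating fraction is at most $(2r^{d/2}2^{-3\ell/4})^r\le2^{-\ell^2/5}$. $\square$

### 4.2 Distribution of the main sum

Let $p,\varepsilon,\tau$ be as in Theorem 2, let $D$ be large, and let $a$ be uniform. We may assume that $\tau$ is admissible, since otherwise $(\tau,a)$ is always reducible. The constants $K,T,c$ below, and all constants implied by $O(\cdot)$, depend only on $p$ and $\varepsilon$.

Put $K=\lceil2^{32/\varepsilon}\rceil$, $I_0=\{i:\tau_i>K\}$ and $q=\prod_{i\in I_0}(\lfloor\tau_i/2\rfloor+1)\le D$. Admissibility gives $|I_0|\le\varepsilon n/32$. Hence, by Lemma 1,
$$\sum_{i\in I_0}h_p(\tau_i)\le\log q+\varepsilon n/8 .$$
So at least $7\varepsilon n/(8h_p(K))$ indices lie outside $I_0$. Among them choose disjoint sets $J_1,\dots,J_d$, each of size
$$\ell=\Big\lfloor\frac{\varepsilon n}{8d\,h_p(K)}\Big\rfloor\le\frac{\varepsilon n}8,$$
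and let $I_1$ consist of the remaining indices. Then
$$\sum_{i\in I_1}h_p(\tau_i)\ge(1+3\varepsilon/4)n-\log q. \tag{9}$$

Fix the $a_i$, $i\in I_0$. We may assume that the $q$ sums $\sum_{i\in I_0}u_ia_i$ with $0\le u_i\le\tau_i/2$ are distinct, since otherwise $(\tau,a)$ is reducible. The Fourier transform $\chi$ of the uniform distribution on these sums satisfies
$$|\chi|\le1,\qquad\sum_{\eta\in G}|\chi(\eta)|^2=D/q. \tag{10}$$

We define independent random vectors $y_i\in\Omega_{\tau_i}$ for $i\in I_0\cup I_1$.

- For $i\in I_0$, let $y_i$ be the difference of two independent uniform elements of $\{0,\dots,\lfloor\tau_i/2\rfloor\}^d$.
- For $i\in I_1$, let $y_i$ be given by Lemma 3 with $\eta=\varepsilon/8$, using one fixed walk for each value $\tau_i\le K$. Denote its distribution by $\nu_i$.

For every $a$, the sum
$$X=\sum_{i\in I_0\cup I_1}a_iy_i\in G^d$$
is the end point of a difference walk with a bounded number $T$ of steps.

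Let $W=\Omega_K-\Omega_K$, and let $\mathcal L$ be the finite family of subspaces spanned by subsets of $W$. Call $Y=(y_i)_{i\in I_1}$ *typical* if
$$-\sum_{i\in I_1}\log\nu_i(y_i+\Lambda)\ge\sum_{i\in I_1}\mathrm{Ent}(\nu_i\bmod\Lambda)-\varepsilon n/8\quad\text{for all }\Lambda\in\mathcal L.$$
Each sum on the left has at most $n$ independent bounded terms. By Hoeffding's inequality,
$$\Pr(Y\text{ is not typical})\le2^{-cn} \tag{11}$$
for some $c>0$. Let $\Lambda\in\mathcal L$ have codimension $\rho\ge1$. By (7), (9) and the definition of typicality, for arbitrary cosets $C_i$ of $\Lambda$,
$$\Pr(Y\text{ is typical and }y_i\in C_i\text{ for all }i\in I_1)\le\big(2^{-\varepsilon n/2}q/D\big)^{\rho}. \tag{12}$$

Define a function on $G^d$ by
$$F(x)=D^d\Pr(Y\text{ is typical and }X=x).$$
Its Fourier coefficients $\hat F(\xi)=\mathbb E_xF(x)e(-\xi\cdot x)$ have modulus at most 1, and
$$\hat F(\xi)=\psi(\xi)\prod_{j=1}^d|\chi(\xi_j)|^2,\qquad\psi(\xi)=\mathbb E\Big[1_{Y\text{ typical}}\;e\Big(-\sum_{i\in I_1}a_i\,\xi\cdot y_i\Big)\Big].$$

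Finally, let $s=\lfloor\kappa n\rfloor$, where $\kappa>0$ is sufficiently small in terms of $p$ and $\varepsilon$. None of the preceding constants depends on $\kappa$.

**Lemma 6.** *With probability at least $1-2^{-\varepsilon ns/8}$ over $(a_i)_{i\in I_1}$, there is a set $\mathcal S=-\mathcal S\subseteq G^d$ containing $0$ such that*
$$|\mathcal S|\le2^{O(s)},\qquad\sum_{\xi\notin\mathcal S}|\hat F(\xi)|^2\le2^{-\varepsilon n/4}.$$

**Proof.** Given a sequence $\xi^1,\dots,\xi^r$ in $G^d$ with $0\le r<s$, put
$$R=\Big\{\sum_{l=1}^r\xi^l\cdot w_l: w_l\in W-W\Big\}\subseteq G,\qquad\Lambda(\xi)=\mathrm{span}\{w\in W:\xi\cdot w\in R\}.$$
Then $R=-R$ and $|R|\le2^{O(s)}$. Let $\rho(\xi)$ be the codimension of $\Lambda(\xi)$. Call $\xi$ *new* for this sequence if $\rho(\xi)\ge1$, and *old* otherwise.

If $\rho(\xi)=\rho$, then $\xi\cdot w\in R$ for $d-\rho$ linearly independent vectors $w\in W$. There are $O(1)$ choices of these vectors. For each choice, select $d-\rho$ coordinates on which they have a nonzero minor. Once the other $\rho$ coordinates of $\xi$ are fixed, the selected ones have at most $2^{O(s)}$ possible values. So there are at most $2^{O(s)}$ old vectors. Summing over the $\rho$ free coordinates by means of (10), we also get
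$$\sum_{\xi\text{ new}}\big(2^{-\varepsilon n/2}q/D\big)^{\rho(\xi)}\prod_{j=1}^d|\chi(\xi_j)|^2\le2^{O(s)-\varepsilon n/2}. \tag{13}$$

Call a sequence a *chain* if each term is new for the preceding ones. Fix a chain $\xi^1,\dots,\xi^s$, and let $\Lambda_l,\rho_l$ be the corresponding subspaces and codimensions. Let $Y_l=(y_{il})$ and $Y'_l=(y'_{il})$ be independent copies of $Y$. By orthogonality of characters, $\mathbb E_a\prod_l|\psi(\xi^l)|^2$ is the probability that all $2s$ copies are typical and
$$\sum_{l=1}^s\xi^l\cdot(y_{il}-y'_{il})=0\quad\text{for all }i\in I_1. \tag{14}$$

Expose the copies in the order $Y'_s,Y_s,\dots,Y'_1,Y_1$. Just before $Y_l$ is exposed, consider two values $y,\tilde y$ of $y_{il}$ for which the $i$-th equation in (14) can still be satisfied. Subtracting the two equations shows that $\xi^l\cdot(y-\tilde y)$ lies in the set $R$ defined by $\xi^1,\dots,\xi^{l-1}$. Hence $y-\tilde y\in\Lambda_l$. So each $y_{il}$ must fall into one prescribed coset of $\Lambda_l$, and (12) gives
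$$\mathbb E_a\prod_{l=1}^s|\psi(\xi^l)|^2\le\prod_{l=1}^s\big(2^{-\varepsilon n/2}q/D\big)^{\rho_l}.$$

Let $\Sigma$ be the sum of $\prod_l|\hat F(\xi^l)|^2$ over all chains of length $s$. We have $|\hat F(\xi)|^2\le|\psi(\xi)|^2\prod_j|\chi(\xi_j)|^2$. Applying (13) to $\xi^s,\dots,\xi^1$ in turn, we obtain
$$\mathbb E_a\Sigma\le\big(2^{O(s)-\varepsilon n/2}\big)^s\le2^{-3\varepsilon ns/8}$$
for small $\kappa$. So $\Sigma\le2^{-\varepsilon ns/4}$ with the stated probability.

In that case some chain of length less than $s$, possibly empty, satisfies $\sum_{\xi\text{ new}}|\hat F(\xi)|^2\le2^{-\varepsilon n/4}$. Otherwise, summing term by term would give $\Sigma>2^{-\varepsilon ns/4}$. The old vectors of this chain form the required set $\mathcal S$. $\square$

### 4.3 Proof of Theorem 2

Fix $(a_i)_{i\in I_1}$ and $\mathcal S$ as in Lemma 6, and put $U(x)=\sum_{\xi\in\mathcal S}\hat F(\xi)e(\xi\cdot x)$. This function is real, and
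$$|U|\le2^{O(s)},\qquad\mathbb E_x(F(x)-U(x))^2\le2^{-\varepsilon n/4}. \tag{15}$$
Hence the set $Z=\{x:|F(x)-U(x)|>2^{-\varepsilon n/16}\}$ has density at most $2^{-\varepsilon n/8}\le2^{-\ell}$. Let $S$ consist of all coordinates of the vectors in $\mathcal S+\mathcal S$. For small $\kappa$, we have $3^s|S|\le2^{\ell/4}$.

The tuples $\beta^j=(a_i)_{i\in J_j}$ are independent of $Z$ and $S$. We exclude those for which Lemma 4 or Lemma 5 fails. The total probability excluded so far is at most
$$2^{-\varepsilon ns/8}+d\,2^{-s\ell/4}+2^{-\ell^2/5}\le2^{-\delta n^2}$$
for a suitable $\delta>0$. Assume that for some remaining $a$ the pair $(\tau,a)$ is not $p$-reducible.

Then $F(x(w))=0$ for every $w\ne0$. Indeed, otherwise $X=x(w)$ for some choice of $y_i$, $i\in I_0\cup I_1$. Setting $y_i=-w_i^j\mathbf e_j\in\Omega_1$ for $i\in J_j$ would complete this choice to a solution of (6). So $|U(x(w))|\le2^{-\varepsilon n/16}$ unless $w=0$ or $x(w)\in Z$. By Lemma 5 and (15),
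$$\mathbb E_wU(x(w))^2\le2^{-\varepsilon n/8}+2^{O(s)}(2^{-d\ell}+2^{-\ell/4})\le2^{O(s)-\ell/4}. \tag{16}$$

Let $\varphi_j$ be the function that Lemma 4 gives for $\beta^j$, and put $\varphi(x)=\prod_j\varphi_j(x_j)$. The point $x(w)$ is distributed as $v-v'$, where $v,v'$ are independent with distribution $\pi_{\beta^1}\times\dots\times\pi_{\beta^d}$. Write $U^2=\sum_{\sigma\in\mathcal S+\mathcal S}c_\sigma e(\sigma\cdot x)$, so that $\sum|c_\sigma|\le|\mathcal S|^2$. Then
$$\mathbb E\,U(v-v')^2\varphi(v)\varphi(v')=\sum_\sigma c_\sigma\prod_j\big|\mathbb E\,\varphi_j(v_j)e(\sigma_jv_j)\big|^2,$$
$$\mathbb E_{x,x'}U(x-x')^2\varphi(x)^2\varphi(x')^2=\sum_\sigma c_\sigma\prod_j\big|\mathbb E_{x_j}\varphi_j(x_j)^2e(\sigma_jx_j)\big|^2 .$$
Each expectation on the right has modulus at most $9^s$. So, by (8), the two right-hand sides differ by at most $2^{O(s)-\ell/4}$. By (16) and $|\varphi|\le3^{ds}$, the first left-hand side has modulus at most $2^{O(s)-\ell/4}$. The same bound therefore holds for the second, whose integrand is non-negative.

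Let $B=\{x\in G^d:|\varphi(x)|\ge1/2\}$. Since $\varphi$ has mean 1 and $|\varphi|\le3^{ds}$, the density $b$ of $B$ is at least $3^{-ds}/2$. We have just shown that
$$\mathbb E_{x,x'}U(x-x')^21_B(x)1_B(x')\le2^{O(s)-\ell/4}.$$
By (15) and the Cauchy–Schwarz inequality,
$$\mathbb E_{x,x'}F(x-x')1_B(x)1_B(x')\le2^{O(s)-\ell/8}. \tag{17}$$

The left-hand side of (17) is the probability that $Y$ is typical, $x'\in B$ and $x'+X\in B$. By Lemma 2 and (11), it is at least
$$b^{2^T}-2^{-cn}\ge2^{-O(s)}-2^{-cn}.$$
The ratio $\ell/n$ tends to a positive constant independent of $\kappa$, while $s\le\kappa n$. For small $\kappa$ and large $D$, the last bound contradicts (17). The theorem is proved. $\square$

We can now describe how frequent the vertices of each type are in the cyclic master corner polyhedra, taken over all right-hand sides together.

**Corollary 1.** *Let $\theta(\tau)$ be the fraction of $a\in G^k$ for which $(\tau,a)$ is a vertex. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $D$ and every admissible type,*
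$$\theta(\tau)\ge1-D^{-\varepsilon/2}\quad\text{if }\sum\gamma(\tau_i)\le(1-\varepsilon)n,$$
$$2^{-n^2}\le\theta(\tau)\le2^{-\delta n^2}\quad\text{if }\sum\gamma(\tau_i)\ge(1+\varepsilon)n.$$

**Proof.** The first assertion follows from Theorem 1. Example 1 gives $\theta(\tau)\ge D^{-k}\ge2^{-n^2}$. For the upper bound, choose $p$ with $(\log8p)/(2d)\le\varepsilon/2$. Since $k\le n$, Lemma 1 gives $\sum h_p(\tau_i)\ge(1+\varepsilon/2)n$, and Theorem 2 applies. $\square$

## 5 Vertices of random corner polyhedra

The error in Theorem 2 is small enough to be summed over all supports inside $H$. In this section, $H$ is a uniformly random $m$-element subset of $G^+$.

**Theorem 3.** *For every $\varepsilon>0$ there are $\alpha>0$ and $p\ge2$ with the following property. If $G$ is cyclic of large order $D$ and $m\le D^\alpha$, then with probability at least $1-2^{-\alpha n^2}$, simultaneously for all $g_0\ne0$,*

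(i) *every solution of (1) that violates (3) is $p$-reducible; in particular, every vertex of $P(G,H,g_0)$ satisfies (3) and has at most $(1+\varepsilon)\log_4D$ nonzero components;*

(ii) *every irreducible point of $P(G,H,g_0)$ satisfies (4) and has at most $(1+\varepsilon)\log_3D$ nonzero components.*

**Proof.** Choose $p$ as in the proof of Corollary 1. Let $\delta$ serve in Theorem 2 for both pairs $(p,\varepsilon/2)$ and $(2,\varepsilon)$. A counterexample to (i) or (ii) is irreducible, so its type is admissible. For each admissible type, at most $2\cdot2^{-\delta n^2}D^k$ tuples of distinct elements give a counterexample. Each of them lies in $H$ with probability at most $(m/(D-1))^k$. By (5) and $k\le n$, a counterexample exists with probability $O(D^2m^n2^{-\delta n^2})$. It remains to take $\alpha=\delta/3$. The support bounds follow from $\gamma(\tau)\ge2$ and $2\tau+1\ge3$. $\square$

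Conversely, by Theorem 1, any given type with $\sum\gamma(\tau_i)\le(1-\varepsilon)n$ occurs at a vertex for some $g_0$ with probability tending to one, as soon as $m\ge n$. The same holds for irreducible points and types with $\sum\log(2\tau_i+1)\le(1-\varepsilon)n$.

**Theorem 4.** *Let $G$ be cyclic of order $D\to\infty$, let $m/n\to\infty$ and $m=D^{o(1)}$, and let $g_0\ne0$ be chosen before $H$. Then, with probability tending to one,*
$$\log|V(G,H,g_0)|=(1+o(1))\log_4D\cdot\log\frac mn,$$
$$\log|Irr(G,H,g_0)|=(1+o(1))\log_3D\cdot\log\frac mn .$$
*The largest supports of a vertex and of an irreducible point have sizes $(1+o(1))\log_4D$ and $(1+o(1))\log_3D$.*

**Proof.** Fix $0<\varepsilon<1$. By Theorem 3, with probability tending to one all vertices have at most $k_0=\lfloor(1+\varepsilon)\log_4D\rfloor$ nonzero components. By (5),
$$\log|V(G,H,g_0)|\le\log\Big(2D^2\sum_{k\le k_0}\binom mk\Big)\le k_0\log\frac mn+O(n).$$
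The upper bound for irreducible points is obtained in the same way.

For the lower bound, generate $H$ by $m$ independent uniform elements of $G$. They are distinct and nonzero with probability $1-o(1)$. Put $k=\lfloor(1-\varepsilon)\log_4D\rfloor$ and $M=\lfloor m/k\rfloor$, and form $k$ disjoint groups of $M$ elements. Each of the $M^k$ transversals $a=(a_1,\dots,a_k)$ has a uniform sum, and these sums are pairwise independent. Since $M^k/D\to\infty$, Chebyshev's inequality shows that $(1+o(1))M^k/D$ transversals have the sum $g_0$, with probability tending to one.

Condition on one transversal having the sum $g_0$. Its all-ones vector is a vertex unless some other $x\in\mathbb Z_+^k$ with $\sum x_i\le k$ satisfies $x\cdot a=g_0$. There are at most $4^k$ candidates $x$. The only one with equal components is $0$, which is not a solution. For any other,
$$x\cdot a=x_kg_0+\sum_{i<k}(x_i-x_k)a_i .$$
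Here $a_1,\dots,a_{k-1}$ are independent and uniform, and some coefficient is nonzero and has modulus at most $k$. So $x$ is a solution with probability at most $k/D$. As $k4^k/D\to0$, Markov's inequality shows that almost all transversals with the sum $g_0$ give vertices. Hence there are vertices with $k$ nonzero components, and $\log|V(G,H,g_0)|\ge k\log(m/n)-O(n)$.

For irreducible points, take $k=\lfloor(1-\varepsilon)\log_3D\rfloor$ and the candidates $x\in\{0,1,2\}^k$ other than the all-ones vector. The two constant candidates have the sums $0$ and $2g_0$, so they are not solutions. The rest of the argument is unchanged. Since $\log(m/n)\to\infty$ and $\varepsilon$ is arbitrary, the theorem follows. $\square$

The support bound carries over to knapsack equations. There the coefficients $1,2,4,\dots$ show that about $\log N$ nonzero components may be needed in the worst case, cf. [4].

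**Corollary 2.** *For every $\varepsilon>0$ there is $\alpha>0$ with the following property. Let $a_1,\dots,a_m$ be independent and uniform in $\{1,\dots,N\}$, where $m\le N^\alpha$. With probability tending to one as $N\to\infty$, for every $b$, every vertex of $\mathrm{conv}\{x\in\mathbb Z_+^m:x\cdot a=b\}$ has at most $(1/2+\varepsilon)\log N$ nonzero components.*

**Proof.** Put $k=\lceil(1/2+\varepsilon)\log N\rceil$. By Lemma 1, we can choose $p$ with $(1/2+\varepsilon)h_p(1)\ge1+\varepsilon$. Let $D=pkN+1$. For large $N$, Theorem 2 applies, with $\varepsilon/2$, to the all-ones type of length $k$.

For a given set of $k$ coefficients, the all-ones vector therefore fails to be $p$-reducible modulo $D$ with probability at most $2^{-\delta n^2}(D/N)^k=2^{-\delta n^2+O(n\log n)}$. For small $\alpha$, with probability tending to one none of the at most $m^k$ sets fails. The solutions in such a representation have components at most $p$. So their sums are less than $D$, and the congruences are equalities. Thus every point with at least $k$ nonzero components is $p$-reducible over the integers. $\square$

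The next example shows that the support bound $(1+o(1))\log_4D$, valid for all right-hand sides when $m=D^{o(1)}$, fails when $m$ is a fixed power of $D$.

**Example 2.** Let $m=\lfloor D^\alpha\rfloor$ with a fixed $0<\alpha<1$, and put $N=\lceil n^2D/m\rceil$. Consider the interval $[1,N]$ and the intervals $[3^jnN,\,3^jnN+N]$, $j\ge0$, with $3^{j+1}nN\le D$. By Chebyshev's inequality, with probability $1-o(1)$ each of them contains at least $n$ elements of $H$.

Take $k=\lfloor(1-\alpha)n/2\rfloor$ random elements of $H\cap[1,N]$. Since $4^k/N\to0$, with probability $1-o(1)$ their integer sum has no other representation by at most $k$ of these elements, repetitions allowed. Add one element of $H$ from each of the other intervals. Each added element exceeds the sum of all smaller chosen ones, and the total is less than $D$.

On this support, minimize the integer sum, then maximize the multiplicities of the added elements from the largest down, and then minimize the number of summands. The all-ones vector is the only optimum, so it is a vertex. For large $D$, its support has size
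$$\Big(\frac{1-\alpha}2+\frac{\alpha}{\log3}-o(1)\Big)n>\Big(\frac12+\frac\alpha8\Big)n .$$

## 6 Conclusion

On a cyclic group, Gomory's inequality (2) describes exactly the multiplicity types that occur at some vertex. For a typical set $H$ with $n\le|H|=D^{o(1)}$, its role is taken by (4) for irreducible points and by (3) for vertices. The midpoint test then admits far more points than there are vertices, once $|H|/n\to\infty$. Means of a bounded number of solutions already exclude every point that violates (3).

The corresponding count for the master polyhedron remains open. Its exponent depends on the best value of $\delta$ in Theorem 2, which our proof does not give. It is natural to ask whether the numbers of vertices and irreducible points of a cyclic master corner polyhedron are $D^{(1+o(1))\log_4D}$ and $D^{(1+o(1))\log_3D}$, as the formulas of Theorem 4 suggest at $m=D-1$. Example 2 shows that vertices with larger supports must be taken into account there.

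Another question is which non-cyclic groups satisfy Theorem 2. Some restriction is necessary: in $(\mathbb Z/2\mathbb Z)^n$ every linearly independent set gives a vertex, and $n$ random elements are independent with probability greater than $1/4$.

## References

[1] I. Aliev, G. Averkov, W. Jones, T. Oertel, Optimal proximity bound and product function estimates in integer linear programming, arXiv:2606.13579.

[2] I. Aliev, J. De Loera, F. Eisenbrand, T. Oertel, R. Weismantel, The support of integer optimal solutions, SIAM J. Optim. 28 (2018); arXiv:1712.08923.

[3] J. Bennett, A. Carbery, M. Christ, T. Tao, The Brascamp–Lieb inequalities: finiteness, structure and extremals, Geom. Funct. Anal. 17 (2008).

[4] S. Berndt, K. Jansen, K.-M. Klein, New bounds for the vertices of the integer hull, arXiv:2006.10847.

[5] M.-C. Chang, A polynomial bound in Freiman's theorem, Duke Math. J. 113 (2002).

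[6] P. Erdős, A. Rényi, Probabilistic methods in group theory, J. Analyse Math. 14 (1965).

[7] R. E. Gomory, Some polyhedra related to combinatorial problems, Linear Algebra Appl. 2 (1969), 451–558.

[8] J. Hermon, S. Olesker-Taylor, Geometry of random Cayley graphs of Abelian groups, Ann. Appl. Probab. 33 (2023).

[9] J. Ma, Q. Tang, An Erdős problem on random subset sums in finite abelian groups, arXiv:2602.05768.

[10] A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, J. Combin. Theory Ser. A 47 (1988).

[11] T. Oertel, J. Paat, R. Weismantel, The distributions of functions related to parametric integer optimization, arXiv:1907.07960.

[12] V. A. Shlyk, Vertex structure of master corner polyhedra, arXiv:1104.4569.

[13] V. A. Shlyk, Number of vertices of the polytope of integer partitions and factorization of the partitioned number, Exp. Math. 32 (2023), 457–466.

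[14] V. A. Shlyk, On the vertex growth rate of integer partition polytopes and their non-vertex structure, arXiv:2611.24835.

[15] K. Tikhomirov, Singularity of random Bernoulli matrices, Ann. of Math. 191 (2020).

[16] N. Yu. Zolotykh, On the number of vertices in integer linear programming problems, arXiv:math/0611356.
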